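\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Pat}{\mathcal P}
\newcommand{\Median}{\textsc{Median}}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sK}{\mathsf K}
\newcommand{\sG}{\mathsf G}
\newcommand{\eps}{\varepsilon}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\title{Complexity Dichotomies for the Median Procedure\\ with Hereditary Clone-Closed Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median procedure takes a list of relations and returns a relation of a prescribed type whose total distance to them is minimum. Kemeny's rule and clustering aggregation are special cases. We study all output types that are closed under deleting and cloning elements. When the inputs are rankings, we classify these types completely. The problem is polynomial-time solvable if the type contains all tournaments or only dichotomous relations, and it is NP-hard in every other case. For unrestricted inputs we prove two further dichotomies. The first covers the types of binary relations that omit some tournament; here every tractable case reduces to minimum cuts. The second covers the types of any arity that have $2^{o(n^2)}$ members on $n$ elements; here every tractable case is solved by scoring the elements separately. The number of inputs is unbounded throughout, and all hardness results hold under many-one reductions.
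\end{abstract}

\section{Introduction}

Many tasks in data analysis and voting require merging several relations on the same set into one. The relations may be clusterings obtained from different attributes, rankings submitted by voters, or trees inferred from different genes. The \emph{median procedure}~\cite{BM} treats all these tasks alike. We fix a class $\C$ of acceptable outputs and select a member of $\C$ with the fewest disagreements with the inputs.

The choice of $\C$ determines the difficulty of the task. If all relations are acceptable, we take the majority on each pair. If rankings are to be merged into a division of the candidates into better and worse ones, we compare each Borda score with the average score~\cite{Zwicker}. If the output has to be a ranking, the problem is NP-hard~\cite{BTT}. It is also NP-hard to merge clusterings into a division into two \emph{unordered} clusters~\cite{DGKW,CHS}. Chen, Hermelin, and Sorge~\cite{CHS} report that this last case was posed by Zwicker in a Dagstuhl working group on aggregation with nonstandard input and output types. We address the general question behind it: For which output types can a median be computed efficiently?

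We call $\C$ an \emph{output type} if it is closed under renaming, deleting, and cloning elements. A clone must relate to all other elements as the original does; the relation between the clone and the original is not prescribed. Examples are clusterings and weak orders with or without a bound on the number of classes, rankings, semiorders, interval orders, partial orders of bounded dimension or width, acyclic relations, cyclic orders, and phylogenetic trees given by their triples or quartets. We do not assume that $\C$ has a finite description.

\paragraph{Our contributions}
We prove three dichotomies between polynomial-time solvability and NP-hardness.
\begin{enumerate}
\item Let the inputs be rankings and let $\C$ be any output type of binary relations. The problem is tractable if $\C$ contains all tournaments, or if the strict part of every member of $\C$ is a weak order with at most two levels. Otherwise it is NP-hard (Theorem~\ref{thm:rankings}). Thus, unless $\mathrm P=\mathrm{NP}$, pairwise majority and Borda scores account for all nontrivial tractable cases.
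\item Let the inputs be arbitrary binary relations and let $\C$ be an output type that omits some tournament. This includes every type of symmetric, transitive, or acyclic relations. The problem is tractable if $\C$ is a union of classes from an explicit list of ten, and NP-hard otherwise (Theorem~\ref{thm:binary}). For types of symmetric relations, hardness holds already when all inputs are binary clusterings (Corollary~\ref{cor:graphs}).
\item Let $\C$ be an output type with finitely many relations of any arities and with $2^{o(n^2)}$ members on $n$ elements, and let the inputs be arbitrary. The problem is tractable if, in every member, each relation depends on only one position of its tuples. Otherwise it is NP-hard (Theorem~\ref{thm:arity}).
\end{enumerate}
For tournaments the cloning assumption can be dropped. Aggregating rankings is NP-hard for every infinite hereditary class of tournaments except the class of all tournaments (Corollary~\ref{cor:tournaments}).

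The obstacle in all these proofs is that we know almost nothing about $\C$. A solution may use members of $\C$ that a reduction did not anticipate. Our main step, Theorem~\ref{thm:thin}, overcomes this for classes of matrices. We find weights whose optimal solutions are far apart from each other, and we fix two different optimal solutions that are as compatible as possible. This confines each variable of the reduction to two states. Random signs in the weights then provide an entry that rewards two variables for being in different states.

\paragraph{Related work}
NP-hardness of the median procedure is known for many individual types, including rankings~\cite{BTT}, equivalence relations and various orders~\cite{Wakabayashi,Hudry}, and binary clusterings~\cite{DGKW,CHS}. The closest classification is due to Zwicker~\cite{Zwicker}. He considered aggregating weak orders with $j$ levels into one with $k$ levels and showed that hardness begins at $j=k=3$. Kemeny's rule was recently shown to be NP-hard for three voters~\cite{Peters,Madarasi}.

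With a single input graph, the median problem is edge editing. Alon, Shapira, and Sudakov~\cite{ASS} proved hardness for all proper monotone classes that contain the bipartite graphs, and Alon and Stav~\cite{AS} treated several families of hereditary classes. Dichotomies are known for one forbidden induced subgraph~\cite{ASaS} and one forbidden subgraph~\cite{GH}. These results need only one input, but they concern undirected graphs. From this line of work we take the idea of placing a pseudorandom pattern on a blown-up instance. Our templates are a variant of the colored graphs used to describe hereditary classes~\cite{BT}.

If $\C$ consists of the blow-ups of one finite structure, the weighted problem is a finite-domain valued constraint satisfaction problem, for which dichotomies are known~\cite{JK,TZ}. Expressing \textsc{Max Cut} is the standard route to hardness there, and we follow it. General output types correspond to infinite domains, where those theorems do not apply.

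\paragraph{Remarks}
Our reductions use polynomially many inputs, and we make no claim for a fixed number of inputs. Each reduction contains a finite gadget that depends on $\C$. We prove that this gadget exists but do not compute it from a description of $\C$.

\section{Preliminaries}\label{sec:prelim}

Fix a finite set of relation symbols. A \emph{structure} on a finite set $V$ has one relation for each symbol. All tuples in these relations consist of distinct elements; in particular, binary relations have no loops. The distance $d(A,A')$ between two structures on $V$ is the sum of the sizes of the symmetric differences of corresponding relations.

A class of structures is \emph{hereditary} if it is closed under isomorphism and deleting elements. It is \emph{closed under cloning} if the following holds for each member $A$ and element $v$. Some member $A'$ has one additional element $v'$, deleting $v'$ from $A'$ gives $A$, and so does deleting $v$ and renaming $v'$ to $v$. By repetition, we can replace every element with any number of clones so that tuples of clones of distinct elements behave like the originals. An \emph{output type} is a hereditary class that is closed under cloning and has a nonempty member. For a fixed class $\C$ we study the following problem.

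\begin{quote}
$\Median(\C)$\\
\textbf{Input:} Structures $A_1,\dots,A_m$ on a set $V$ and an integer $k$.\\
\textbf{Question:} Is there an $A\in\C$ on $V$ with $\sum_i d(A,A_i)\le k$?
\end{quote}

We identify a binary relation $R$ with its $0/1$ matrix. A \emph{graph} is a symmetric relation, a \emph{binary clustering} is a disjoint union of at most two cliques, and a \emph{ranking} is a transitive tournament. We call $R$ \emph{dichotomous} if $R_{uv}-R_{vu}=x_u-x_v$ for some $x\in\{0,1\}^V$.

The total distance is an affine function of the indicators of the tuples of $A$. Conversely, suitable inputs produce prescribed weights. The second part of the next proposition is due to McGarvey~\cite{McG}, and the third uses the gadget of~\cite{DGKW,CHS}.

\begin{proposition}\label{prop:weights}
Let integer weights be given in unary. Each of the following tasks reduces to $\Median(\C)$:
\begin{enumerate}
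\item maximizing the total weight of the tuples of $A\in\C$, using arbitrary inputs;
\item maximizing $\sum W_{uv}(R_{uv}-R_{vu})$ over $R\in\C$, using rankings;
\item maximizing $\sum W_{uv}(R_{uv}+R_{vu})$ over $R\in\C$, using binary clusterings.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to realize one unit of weight, up to a common positive factor and an additive constant. For (1), take two structures that agree on the given tuple and on no other. For (2), take one ranking that begins with $u,v$ and one that ends with $u,v$ and lists the other elements in reverse. For (3), take a Hadamard matrix whose order is the least power of two that is at least $|V|$. Give distinct columns to the elements other than $v$, and give $v$ the column of $u$ or its negative. Each row defines a binary clustering. Every pair other than $\{u,v\}$ is together in exactly half of them, while $u$ and $v$ are always together or always apart.
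\end{proof}

For a class $\B$ of matrices, $\Max(\B)$ asks whether $\langle W,M\rangle=\sum W_{ij}M_{ij}\ge k$ for some $M\in\B$, given $k$ and an integer matrix $W$ in unary. The \emph{defect} of a $2\times2$ matrix $M$ is $M_{11}+M_{22}-M_{12}-M_{21}$.

\paragraph{Cut gadgets}
We build gadgets in two settings. In both, each finite set of \emph{nodes} has finitely many \emph{feasible configurations}, and restrictions of feasible configurations are feasible. Certain rational-valued functions of a configuration are called \emph{objectives}. They include the constants and are closed under nonnegative rational combinations. In Section~\ref{sec:thin}, the nodes are rows and columns, the configurations are matrices, and the objectives are the affine functions of the entries. The second setting is introduced in Section~\ref{sec:square}.

Let $\Psi_1,\dots,\Psi_r$ be objectives on a fixed set of nodes. We can \emph{enforce} the conditions $\Psi_1=0,\dots,\Psi_r=0$ if $\Psi_i\le0$ holds on all feasible configurations that satisfy the earlier conditions. Indeed, for constants $c_1\gg\dots\gg c_r\gg1$, the \emph{penalty} $\sum c_i\Psi_i$ is zero when all conditions hold. On all other feasible configurations it is below any prescribed constant.

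A \emph{cut gadget} has a fixed set of \emph{anchor} nodes and a fixed-length tuple of nodes for each variable. It has enforceable conditions on the anchors, and on each tuple together with the anchors. Each tuple receives a \emph{label} in $\{1,2\}$ that is determined by the configuration on this tuple and the anchors. Finally, it has an objective $\phi(u,v)$ on two tuples and the anchors, with the following properties.
\begin{itemize}
\item[(C1)] On every feasible configuration that satisfies the conditions, $\phi(u,v)\le0$ if the labels are equal and $\phi(u,v)\le1$ if they differ.
\item[(C2)] For every labeling of any finite set of variables, some feasible configuration satisfies all conditions, has these labels, and attains the bound in (C1) for all pairs.
\end{itemize}

\section{NP-hardness for Thin Classes of Matrices}\label{sec:thin}

In this section, matrices are rectangular and have entries in $\{-1,0,1\}$. A \emph{pattern} of $M$ is obtained by selecting a sequence of rows and a sequence of columns of $M$, with repetitions allowed. Let $\B$ be closed under taking patterns. We call $\B$ \emph{thin} if it has $2^{o(n^2)}$ members of size $n\times n$. A matrix or class is \emph{nonadditive} if it has a $2\times2$ pattern of nonzero defect.

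\begin{lemma}\label{lem:thin}
If, for every two values, $\B$ omits some matrix that uses only these values, then $\B$ is thin.
\end{lemma}

\begin{proof}
Let each of the three omitted matrices have at most $r$ columns. Suppose that a member has $3r$ columns, each with a designated pair of values, on which its rows realize all $2^{3r}$ choices. Then $r$ of these columns have the same pair, and an omitted matrix is a pattern. Since this is impossible, Natarajan's lemma~\cite{Nat} bounds the number of distinct rows on any $b$ columns by $(9b)^{3r}$. Divide an $n\times n$ member into strips of $b$ columns. Each strip is described by its distinct rows and $n$ pointers to them. This takes $(3r\log_2(9b)/b+o(1))n^2$ bits in total, and $b$ can be arbitrarily large.
\end{proof}

Call a member of $\B$ \emph{extreme} if it is a vertex of the convex hull of the members of its size. Let $\B^*\subseteq\B$ consist of the patterns of extreme members. Then $\Max(\B)$ and $\Max(\B^*)$ are the same problem. If $\B$ uses only two values, then $\B^*=\B$.

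\begin{theorem}\label{thm:thin}
Let $\B$ be closed under taking patterns, thin, and nonadditive. Then there is a cut gadget whose feasible configurations are the members of $\B^*$, and $\Max(\B)$ is NP-hard.
\end{theorem}

\begin{proof}
The largest defect is attained by an extreme matrix, so $\B^*$ is nonadditive. Choose an even $s$ such that $\B$ has fewer than $2^{s^2/4}$ members of size $s\times s$. Choose a nonadditive $Z_0\in\B^*$ whose set $\Pat_0$ of $s\times s$ patterns is inclusion-wise maximal.

\begin{claim}\label{cl:edge}
The convex hull of $\Pat_0$ has an edge along which two entries $e_1,e_2$, lying in different rows and different columns, both vary.
\end{claim}

\begin{claimproof}
Divide the $s\times s$ positions into $2\times2$ blocks, and let $d_B(K)$ be the defect of $K$ in block $B$. Let $d^*>0$ be the largest defect in $Z_0$. A \emph{demand} is a set of blocks with signs $\sigma_B$. A matrix $K$ meets it if $\sigma_Bd_B(K)=d^*$ for all its blocks. By the choice of $s$, some demand is met by no member of $\Pat_0$. Take a minimal one.

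A demand within one row of blocks can be met by repeating a pattern of defect $d^*$ and exchanging its columns where necessary. The same holds for one column of blocks. Hence our demand contains blocks $B_1,B_2$ that share no row or column.

The matrices that meet the rest of the demand span a face of the convex hull. Project this face to the coordinates $p_i=d^*-\sigma_{B_i}d_{B_i}\ge0$ for $i=1,2$. The image is a polygon or segment that misses the origin and, by minimality, touches both axes. It therefore has a side of negative slope. The preimage of this side is a face and has an edge along which $p_1$ varies. Then $p_2$ varies along this edge too.
\end{claimproof}

Let $K^j$, $j\in J$, be the members of $\Pat_0$ on this edge, where $j$ is the value at $e_1$. We have $|J|\ge2$, and the value at $e_2$ also determines $j$. Let $f$ be an affine function that is zero on these matrices and at most $-1$ on the rest of $\Pat_0$. Let $L$ exceed the absolute values of its linear coefficients by more than one. Put $\delta=1/100$ and $\eps=\delta^2/8$.

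We now blow up each row and column. Let $N=sn$ for a constant $n\ge3$. If $n$ is large enough, then thinness and Hoeffding's inequality give a matrix $g\in\{-1,1\}^{N\times N}$ such that
\[
G(K):=\frac{L}{n^2}\langle g,K\rangle\quad\text{satisfies}\quad |G(K)|\le\eps\quad\text{for all $N\times N$ matrices $K\in\B$.}
\]
Among the members of $\B^*$ that have $Z_0$ as a pattern, choose $Z$ so that its set $\Pat$ of $N\times N$ patterns is maximal. A \emph{host} is a member of $\B^*$ that has $Z$ as a pattern. By maximality, the patterns of every host of sizes $s\times s$ and $N\times N$ are exactly $\Pat_0$ and $\Pat$.

Divide the rows of $K\in\Pat$ into $s$ groups of size $n$, and likewise the columns. Choosing one random element from each group gives a random matrix $\tau(K)\in\Pat_0$. Put
\[
F(K)=\Ex f(\tau(K))\le0,\qquad \psi(K)=\Ex\,\tau(K)_{e_1}.
\]
Suppose that $F(K)\ge-\delta$. Then $\tau(K)$ is one of the $K^j$ with probability at least $1-\delta$. Its entries at $e_1$ and $e_2$ are independent, so
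\[
\sum_{j\in J}\Pr[\tau(K)_{e_1}=j]\cdot\Pr[\tau(K)_{e_2}=K^j_{e_2}]\ge1-\delta.
\]
Thus $\Pr[\tau(K)_{e_1}=j]\ge1-\delta$ for some $j$, which we call the \emph{level} of $K$. It satisfies $\Pr[\tau(K)=K^j]\ge1-2\delta$ and $|\psi(K)-j|\le2\delta$.

\begin{claim}\label{cl:weights}
There is a rational matrix $W$ with the same signs as $g$ such that $\langle W,\cdot\rangle$ has at least two maximizers in $\Pat$, all maximizers satisfy $F\ge-\delta$, and their levels are pairwise different.
\end{claim}

\begin{claimproof}
Consider $F+\theta\psi+G$ for $|\theta|\le\delta/4$. Its coefficients have the signs of $g$. The blow-ups of the $K^j$ belong to $\Pat$. Comparing with them shows that every maximizer has $F\ge-\delta/2-2\eps\ge-\delta$. For $\theta=\delta/4$ it also shows that $\psi\ge\max J-\delta$, so the level is $\max J$. Likewise, the level is $\min J$ for $\theta=-\delta/4$. The set of $\theta$ for which a given level has a maximizer is closed. Hence some $\theta$ has maximizers of different levels.

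The maximizing face for this $\theta$ has vertices of different levels because $\psi$ is linear. So it has an edge whose ends have different levels. The only other matrix of $\Pat$ that can lie on this edge is its midpoint. There, $\psi$ differs from its value at each end by at least $1/2-2\delta$, so the midpoint would have a third level. A small perturbation of the coefficients makes them rational, preserves their signs, and makes this edge the maximizing face.
\end{claimproof}

A \emph{tuple} $u$ in a host $M$ is a sequence of $N$ rows together with a sequence of $N$ columns. Let $M(u,v)$ be the pattern with the rows of $u$ and the columns of $v$. Call $u$ \emph{optimal} if $M(u,u)$ is a maximizer of $W$. Define
\[
D(u,v)=M(u,u)+M(v,v)-M(u,v)-M(v,u),\qquad \Delta(u,v)=\langle W,D(u,v)\rangle.
\]
For optimal tuples, $\Delta(u,v)\ge0$.

\begin{claim}\label{cl:pairs}
Let $u$ and $v$ be optimal tuples in a host $M$.
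\begin{enumerate}
\item If $\Delta(u,v)=0$, then $M(u,u)=M(u,v)=M(v,u)=M(v,v)$.
\item If $M(u,u)\ne M(v,v)$, then $W_eD(u,v)_e<0$ for some entry $e$.
\end{enumerate}
\end{claim}

\begin{claimproof}
(1) The matrix $M(u,v)$ is a maximizer. Pass to it from $M(v,v)$ by replacing the rows one at a time. The changes in value are independent of each other, none is positive, and their sum is zero. Thus all intermediate matrices are maximizers. One replacement changes $\psi$ by at most $2/n$, so it preserves the level. By Claim~\ref{cl:weights}, it preserves the matrix. The other equalities follow in the same way, using rows or columns.

(2) Form $H\in\Pat$ by taking each row and each column independently from $u$ or $v$ with equal probability. With $D=D(u,v)$ we have $\Ex H=(M(u,u)+M(v,v))/2-D/4$, and so
\[
\Ex F(H)\ge-\delta-\frac{L}{4n^2}\sum_e|D_e|.
\]
With probability $1/16$, the entry $\tau(H)_{e_1}$ comes from $M(u,u)$ and the entry $\tau(H)_{e_2}$ comes from $M(v,v)$. These matrices have different levels. Hence $\tau(H)$ is none of the $K^j$ with probability at least $(1-4\delta)/16$, and $\Ex F(H)\le-(1-4\delta)/16$. It follows that $(L/n^2)\sum_e|D_e|\ge1/5$. On the other hand, $(L/n^2)\sum_eg_eD_e\le4\eps<1/5$. Thus $g_eD_e<0$ for some $e$.
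\end{claimproof}

We are ready to define the gadget. Choose a host $Y$ and optimal tuples $t_1,t_2$ with $Y(t_1,t_1)\ne Y(t_2,t_2)$ so that $\lambda=\Delta(t_1,t_2)$ is minimum. Such pairs exist in $Z$, and $\lambda>0$ by Claim~\ref{cl:pairs}(1). By the definition of $\B^*$, we may assume that $Y$ is extreme. So we can enforce that the anchors carry the matrix $Y$, which makes every configuration a host.

For the tuple $u$ of a variable, first enforce that $u$ is optimal. Now $M(u,u)$ differs from at least one of $Y(t_1,t_1)$ and $Y(t_2,t_2)$. So one of the nonnegative numbers $\Delta(u,t_1)$ and $\Delta(u,t_2)$ is at least $\lambda$, and we can enforce
\[
\Delta(u,t_1)+\Delta(u,t_2)=\lambda.
\]
Then $\Delta(u,t_j)=0$ for exactly one $j$. This is the label of $u$.

Let $e$ be the entry given by Claim~\ref{cl:pairs}(2) for $t_1,t_2$, and put $\phi_0(u,v)=-W_eD(u,v)_e$. Suppose that $u$ and $v$ both have label $j$, and let $K=Y(t_j,t_j)$. In $t_j$, replace the row of $e$ by the corresponding row of $u$, and the column of $e$ by the corresponding column of $v$. By Claim~\ref{cl:pairs}(1), the resulting pattern agrees with $K$ outside $e$. As $K$ is a maximizer, $W_eM(u,v)_e\le W_eK_e$. The same holds for $M(v,u)_e$. Since $M(u,u)=M(v,v)=K$, we obtain $\phi_0(u,v)\le0$.

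Let $\mu$ be the maximum of $\phi_0$ over all feasible configurations that satisfy the conditions. Copies of $t_1$ and $t_2$ show that $\mu>0$. So $\mu$ is attained by tuples $u_1,u_2$ with labels $1,2$. Then $\phi=\phi_0/\mu$ satisfies (C1). For (C2), give every variable with label $j$ a copy of $u_j$. The result is a pattern of a host, and $\phi$ vanishes on two copies of the same tuple.

Finally, we reduce from \textsc{Max Cut}~\cite{GJS}. Introduce one variable for each vertex. For each edge $uv$, add $\phi(u,v)$ and the penalty for the conditions on $u$, $v$, and the anchors. By (C1) and (C2), the maximum of this affine function over $\B^*$ is the size of a maximum cut. Its coefficients are polynomially bounded and have a constant common denominator.
\end{proof}

\section{NP-hardness for Symmetric and Skew-Symmetric Matrices}\label{sec:square}

Theorem~\ref{thm:thin} does not cover classes such as the partial orders, which allow arbitrary choices between two sets of elements. We now treat such classes. Throughout this section, $\M$ is a hereditary class of square matrices with arbitrarily large members, and diagonals are ignored. Either all members are skew-symmetric with entries in $\{-1,0,1\}$, or all are symmetric with entries in $\{-1,1\}$.

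A \emph{template} $T$ assigns nonempty sets $T(a,b)\subseteq\{-1,0,1\}$ to some pairs of distinct nodes, with $T(b,a)=\pm T(a,b)$ according to the symmetry of $\M$. It is \emph{total} if it does so for all pairs. A \emph{realization} replaces each node $a$ by a finite set $V_a$. Wherever $T(a,b)$ is defined, it prescribes a value from $T(a,b)$ for each pair in $V_a\times V_b$, respecting the symmetry. The template is \emph{admissible} if every realization extends to a member of $\M$. Cloning a node, and leaving the pair of clones undefined, preserves admissibility.

We use Szemer\'edi's regularity lemma for several colors and the embedding lemma (see~\cite{KS}) in the following forms. Two sets are called $\eta$-regular if they form an $\eta$-regular pair for each of the three values.
\begin{itemize}
\item[(R1)] For all $h,k,\eta$ there is a $k'\ge k$ with the following property. Suppose that at most $h$ disjoint index sets of equal size are each partitioned into at most $k$ cells. Then there are refinements with at most $k'$ cells per set such that random elements, one from each set, lie with probability at least $1-\eta$ in pairwise $\eta$-regular cells of relative size at least $1/k'$.
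\item[(R2)] For all $h,\eps$ there is an $\eta>0$ with the following property. Take at most $h$ sufficiently large, disjoint, pairwise $\eta$-regular cells in a member of $\M$. Then every template on these cells that lists only values of frequency at least $\eps$ is admissible.
\end{itemize}
To obtain (R2), fix a nonextendable realization of each of the finitely many inadmissible templates on at most $h$ nodes. The embedding lemma would find this realization in the cells, which contradicts heredity.

\begin{lemma}\label{lem:total}
Every admissible template extends to an admissible total template.
\end{lemma}

\begin{proof}
Take a uniformly random realization with large sets of equal size and extend it to a member of $\M$. With high probability, every allowed value has frequency at least $1/4$ between any two subsets of a given constant relative size. Apply (R1) to obtain pairwise regular cells. Give each undefined pair its most frequent value in these cells, and apply (R2).
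\end{proof}

In this section the feasible configurations are the admissible total templates. The objectives are the functions
\begin{equation}\label{eq:objective}
c+\sum_{a<b}\bigl(p_{ab}\max T(a,b)-q_{ab}\min T(a,b)\bigr),\qquad p_{ab},q_{ab}\ge0.
\end{equation}
By symmetry, this set of functions does not depend on the order of the nodes. One example is the \emph{width} $\omega(a,b)=\max T(a,b)-\min T(a,b)$.

One of our gadgets will not be able to exclude a state halfway between the two intended ones. We therefore reduce from a problem that tolerates such states.

\begin{lemma}\label{lem:equations}
There is an $\eps_0>0$ for which the following is NP-hard. Given equations $x+y=1$ and $x+y+z=1$, each on distinct variables, distinguish whether they have a solution in $\{0,1\}$ or every assignment in $\{0,\frac12,1\}$ violates at least an $\eps_0$-fraction of them.
\end{lemma}

\begin{proof}
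By the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, the following is NP-hard for some constant alphabet. We are given a bipartite graph with a map $\pi_{uv}$ on the alphabet for each edge $uv$. We must distinguish whether some assignment $\ell$ satisfies $\pi_{uv}(\ell(u))=\ell(v)$ on all edges, or every assignment does so on at most a quarter of them.

For each edge, write $\sum_ix_{u,i}=1$ and $x_{v,j}=\sum_{i\in\pi_{uv}^{-1}(j)}x_{u,i}$ for all $j$. Using partial sums and fresh variables, we express these by a bounded number of allowed equations. Namely, $x+y=z$ becomes $x+y+w=1$ and $w+z=1$. The equation $x=z$ is handled in the same way, and $z=0$ becomes $w+w'=1$ and $w+w'+z=1$. An assignment satisfying all edges gives a $0/1$ solution.

Conversely, suppose that half-integral values satisfy all equations of an edge. Then $(x_{u,i})_i$ is a distribution on at most two symbols and $(x_{v,j})_j$ is its image. Independent samples from them satisfy the edge with probability at least $1/2$. In a no-instance, at least half of the edges therefore have a violated equation.
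\end{proof}

An \emph{equation gadget} has anchors and tuples like a cut gadget. The configuration on a tuple $u$ and the anchors determines a number $x_u\in\{0,\frac12,1\}$. For two tuples, and also for three, there are enforceable conditions that imply that their numbers sum to one. Moreover, for every $0/1$ assignment of any finite set of variables, some feasible configuration satisfies the conditions of all equations that the assignment satisfies.

A cut gadget gives an equation gadget as follows. Add one tuple $o$ to the anchors. Put $x_u=1$ if $u$ has the label of $o$, and $x_u=0$ otherwise. For two variables enforce $\phi(u,v)=1$. For three variables, the sum of $\phi$ over the six pairs in $\{o,u,v,w\}$ is at most four, and we enforce equality.

\begin{lemma}\label{lem:transfer}
If the templates of $\M$ have an equation gadget, then $\Max(\M)$ is NP-hard.
\end{lemma}

\begin{proof}
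Take an instance of Lemma~\ref{lem:equations} with $m$ equations. Create one set of anchors and one tuple for each variable. The penalty $\Phi_i$ of equation $i$ involves at most $h$ nodes, where $h$ is a constant. On admissible total templates it is at most zero, and at most $-1$ if the equation is violated. Write $\Phi=\sum_i\Phi_i$ in the form~\eqref{eq:objective}. Then $\sum(p_{ab}+q_{ab})=O(m)$. Here and below, hidden constants depend only on the gadget.

Fix a small $\eps>0$ and take $\eta\le\eps$ from (R2). Let $k_0=1$, and obtain $k_{r+1}$ from (R1) with $k=k_r^h$. Let $\rho=\lceil\eps^{-4}\rceil$, and let $n$ be a power of two that is sufficiently large in terms of these constants.

Replace every node $a$ by a set $V_a$ of $n$ indices. Let $\xi$ be a Hadamard matrix of order $n$. Its rows are orthogonal, so the sum of $\xi$ over any rectangle has absolute value at most $n^{3/2}$. For $a<b$, $x\in V_a$, and $y\in V_b$, put
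\[
W_{xy}=\begin{cases}2p_{ab},&\xi_{xy}=1,\\-2q_{ab},&\xi_{xy}=-1.\end{cases}
\]
All other weights are zero. Call $c+\langle W,M\rangle/n^2$ the \emph{value} of $M$. We ask whether some $M\in\M$ has value at least $-\eps_0m/2$.

Suppose that the equations have a $0/1$ solution. Then some admissible $T$ has $\Phi(T)=0$. Realize it with $\max T(a,b)$ where $\xi$ is $1$ and with $\min T(a,b)$ where $\xi$ is $-1$. This gives a member of value at least $-O(m/\sqrt n)$.

For the other direction, consider a no-instance and any $M\in\M$. Given partitions of $V_a$ and $V_b$, let $\bar M(x,y)\in[0,1]^3$ list the frequencies of the three values between the cells of $x$ and $y$. Let $e_{ab}(k)\in[0,1]$ be the maximum of $\Ex\|\bar M(x,y)\|_2^2$ over partitions with at most $k$ cells per set.

Independently and uniformly, choose $r\in\{0,\dots,\rho-1\}$, a threshold $\gamma\in[\eps,2\eps]$, and an element $z_a\in V_a$ for each node. For each pair $a<b$, use partitions that attain $e_{ab}(k_r)$. Let $T(a,b)$ consist of the values whose frequency in $\bar M(z_a,z_b)$ is at least $\gamma$. This defines a random total template.

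We have $M_{z_az_b}\in T(a,b)$ with probability $1-O(\eps)$. In that event,
\[
W_{z_az_b}M_{z_az_b}\le(1+\xi_{z_az_b})\,p_{ab}\max T(a,b)-(1-\xi_{z_az_b})\,q_{ab}\min T(a,b).
\]
For fixed $r$ and $\gamma$, the set $T(a,b)$ is constant on each of at most $k_\rho^2$ rectangles. So the terms with $\xi$ contribute at most $(p_{ab}+q_{ab})k_\rho^2/\sqrt n$ in expectation. The value of $M$ is therefore at most $\Ex\Phi(T)+O(\eps m)$.

Next, fix an equation. For each of its nodes, take the common refinement of the partitions used with its other nodes. Refine further by (R1). Let $\bar M'$ and $T'$ be the resulting frequencies and template, for the same $\gamma$ and $z_a$. By the Pythagorean theorem, each pair of these nodes satisfies
\[
\Ex\|\bar M'-\bar M\|_2^2\le\Ex_r\bigl[e_{ab}(k_{r+1})-e_{ab}(k_r)\bigr]\le\eps^4.
\]
Thus $\gamma$ separates corresponding coordinates of $\bar M$ and $\bar M'$ with probability $O(\eps)$. By (R1) and (R2), $T'$ is admissible with probability at least $1-\eta$. Hence the restriction of $T$ to the nodes of the equation is admissible with probability $1-O(\eps)$.

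Every outcome $T$ defines a half-integral assignment, where we use zero for any number that the gadget leaves undefined. This assignment violates at least $\eps_0m$ equations. Since each $\Phi_i$ is bounded, $\Ex\Phi(T)\le-\eps_0m+O(\eps m)$. For sufficiently small $\eps$, the value of $M$ is below $-\eps_0m/2$.
\end{proof}

It remains to find gadgets. Suppose that we have enforced conditions on some anchors and have specified enforceable widths from a node to these anchors. We call the nodes with these widths \emph{candidates}. A \emph{$w$-clique} is a set of nodes with pairwise width $w$. Statements about candidates refer to all feasible configurations that satisfy the conditions.

\begin{lemma}\label{lem:clique}
Suppose that widths between candidates are at most one, and that the largest $1$-clique of candidates has size $r$ with $2\le r<\infty$. Then there is a cut gadget.
\end{lemma}

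\begin{proof}
Add a $1$-clique $a_1,\dots,a_r$ of candidates to the anchors. A variable is a single candidate $u$ with width one to $a_3,\dots,a_r$. By the choice of $r$, we have $\omega(u,a_1)+\omega(u,a_2)\le1$. Enforce equality, and give $u$ the label $j$ for which $\omega(u,a_j)=1$. Two variables with the same label have width zero, again by the choice of $r$. So $\phi=\omega$ satisfies (C1). For (C2), use clones of $a_1$ and $a_2$ and apply Lemma~\ref{lem:total}.
\end{proof}

Call $\M$ \emph{additive} if $M_{ac}+M_{bd}=M_{ad}+M_{bc}$ for all $M\in\M$ and all distinct $a,b,c,d$.

\begin{theorem}\label{thm:square}
Suppose that $\M$ omits some $\pm1$ matrix of its symmetry type. Then $\Max(\M)$ is NP-hard in each of the following cases:
\begin{enumerate}
\item[(i)] $\M$ is closed under cloning and is not additive;
\item[(ii)] all members of $\M$ are skew-symmetric $\pm1$ matrices.
\end{enumerate}
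\end{theorem}

\begin{proof}
Let $\omega^*$ be the largest width in an admissible template. We distinguish three cases.

\medskip\noindent\textbf{Case 1: $\omega^*=0$ and (i) holds.}
Let $\B$ consist of the submatrices of members of $\M$ whose row and column indices are disjoint. By cloning, $\B$ is closed under taking patterns. It is nonadditive by assumption. If it contained all matrices over some two values, these would form an admissible pair of positive width. So $\B$ is thin by Lemma~\ref{lem:thin}. Since $\Max(\B)$ is a special case of $\Max(\M)$, Theorem~\ref{thm:thin} applies.

\medskip\noindent\textbf{Case 2: $\omega^*=1$, or $\omega^*=0$ and (ii) holds.}
Here $\M$ is skew-symmetric. Only two sets of width $\omega^*$ can occur. They are $S_1=\{0,1\}$ and $S_{-1}=\{-1,0\}$ if $\omega^*=1$, and $S_{\pm1}=\{\pm1\}$ otherwise. If $\omega^*=1$ and the $1$-cliques have bounded size, we apply Lemmas~\ref{lem:clique} and~\ref{lem:transfer} with every node as a candidate.

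In all other situations, there is an admissible template on nodes $1,2,3,4$ with $T(i,j)=S_1$ for $i<j$. This holds because large tournaments contain large transitive subtournaments. For $\omega^*=1$, apply this fact to a large $1$-clique. For $\omega^*=0$, it shows that $\M$ contains all transitive tournaments.

Let $\B$ consist of the $\pm1$ matrices $B$ for which the template with the set $S_{B_{ij}}$ from row $i$ to column $j$, and no other defined pairs, is admissible. This class is closed under taking patterns. Rows $1,3$ and columns $2,4$ above show that it is nonadditive. If it contained all $\pm1$ matrices, then $\{-1,1\}$ would be an admissible pair of width two. So $\B$ is thin, and $\B^*=\B$ has a cut gadget by Theorem~\ref{thm:thin}.

We turn this into a gadget for templates. Enforce width $\omega^*$ on all row--column pairs. For pairs from two different tuples, add the penalty to $\phi$. On a pair of width $\omega^*$ we have
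\[
B_{ij}=2\max T(i,j)-\omega^*=2\min T(i,j)+\omega^*.
\]
Hence every affine function of $B$ can be written as an objective, which gives (C1). Property (C2) follows from Lemma~\ref{lem:total}. Now apply Lemma~\ref{lem:transfer}.

\medskip\noindent\textbf{Case 3: $\omega^*=2$.}
A $2$-clique on $r$ nodes realizes all $\pm1$ matrices of order $r$ of the given symmetry type. So the largest $2$-clique has a finite size $r\ge2$. Take a $2$-clique of size $r-2$ as anchors, and let the candidates be the nodes with width two to all of them. No three candidates form a $2$-clique.

An \emph{$(s,t)$-join} is a pair of $1$-cliques of candidates, of sizes $s,t\ge1$, with width two on all pairs between them. We can enforce a join by first enforcing the widths between its sides and then those within them. Let $t(s)$ be the supremum of all $t$ for which an $(s,t)$-join exists, and let $t(s)=0$ if there is none. Note that $t(1)\ge1$. By Lemma~\ref{lem:transfer}, it suffices to find a gadget in each of the following subcases.

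\smallskip\noindent\emph{(a) Some $s$ has $2\le t(s)<\infty$.}
Add an $(s,1)$-join to the anchors. Keep only the candidates with width two to all nodes of its first side. Lemma~\ref{lem:clique} applies to them.

\smallskip\noindent\emph{(b) All $t(s)$ are infinite.}
Add candidates $a,b$ with $\omega(a,b)=2$ to the anchors. A variable is a candidate $u$, so $\omega(u,a)+\omega(u,b)\le3$. Enforce equality and label $u$ according to which width is two. Variables with equal labels have width at most one. Thus $\phi=\omega-1$ satisfies (C1). A large join with $a$ and $b$ on different sides gives (C2).

\smallskip
Suppose that neither (a) nor (b) holds. If $t(2)$ were infinite, then by symmetry $t(s)\ge2$ for all $s$, which gives (a) or (b). So there is no $(2,2)$-join, and $t(1)\in\{1,\infty\}$.

\smallskip\noindent\emph{(c) $t(1)=\infty$.}
Add a $(4,1)$-join $(A,\{b\})$ to the anchors, and let $u$ be a candidate. If $\omega(u,b)=2$, then $u$ has width two to no node of $A$. If $\omega(u,b)=1$, then it has width two to at most one, as there is no $(2,2)$-join. Therefore
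\[
2\omega(u,b)+\sum_{a\in A}\omega(u,a)\le8.
\]
Enforce equality. Then $u$ has width two to $b$ and width one to all of $A$ (label 1), or width zero to $b$ and width two to all of $A$ (label 2). For the label pairs $(1,1)$, $(2,2)$, and $(1,2)$, the width $\omega(u,v)$ is at most $1$, $0$, and $2$, respectively. For a fixed $a\in A$, the objective
\[
\phi(u,v)=\bigl(2\omega(u,v)+\omega(u,a)+\omega(v,a)-4\bigr)/3
\]
thus satisfies (C1). For (C2), take an $(s,1)$-join with large $s$, clone $b$, and apply Lemma~\ref{lem:total}.

\smallskip\noindent\emph{(d) $t(1)=1$.}
Now any three candidates have total width at most four. We give an equation gadget. Add candidates $a,b,o$ with $\omega(a,b)=\omega(o,b)=2$ to the anchors. A variable is a candidate $u$, for which we enforce $\omega(u,a)+\omega(u,b)=2$. Put $x_u=\omega(u,b)/2$. The node $o$ satisfies the same condition and has $x_o=1$.

If $\omega(u,v)=2$, then the bounds for $\{u,v,a\}$ and $\{u,v,b\}$ give $x_u+x_v=1$. This is the condition for equations with two variables. For three variables $u,v,w$, the total width on $\{o,u,v,w\}$ is at most eight. Enforce equality. Then each of the four triples has total width four. It follows that complementary pairs have equal widths and that some pair has width two. So the four nodes split into two pairs of width two, and $x_u+x_v+x_w=2-x_o=1$.

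To realize a $0/1$ assignment, use clones of $a$ for $o$ and for the variables of value one, and clones of $b$ for the other variables. Then apply Lemma~\ref{lem:total}.
\end{proof}

\section{Dichotomies for the Median Procedure}

We first describe the classes that Theorem~\ref{thm:square}(i) excludes as additive.

\begin{lemma}\label{lem:additive}
Let $\M$ be as in Section~\ref{sec:square}, closed under cloning, and additive. In the skew-symmetric case, every member has the form $M_{uv}=x_u-x_v$ with $x\in\{0,1\}^V$. In the symmetric case, every member is constant off the diagonal.
\end{lemma}

\begin{proof}
Take a member with at least two elements and replace each element by four clones. The difference $M_{ac}-M_{bc}$ does not depend on $c\notin\{a,b\}$. These differences add up along any three elements, as a fourth element $c$ shows. So they equal $x_a-x_b$ for suitable numbers $x_a$, and $M_{uv}=x_u+y_v$ for all $u\ne v$ and suitable $y_v$.

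Skew-symmetry gives $y=-x$. As all entries lie in $\{-1,0,1\}$, we can shift $x$ into $\{0,1\}^V$. Symmetry gives $M_{uv}=z_u+z_v$ for suitable $z$, where clones of the same element have the same number. If $z_u\ne z_v$, then $2z_u$, $z_u+z_v$, and $2z_v$ are three distinct entries, which is impossible.
\end{proof}

\begin{theorem}\label{thm:rankings}
Let $\C$ be an output type of binary relations, and restrict the inputs of $\Median(\C)$ to rankings. The problem is polynomial-time solvable if $\C$ contains all tournaments or only dichotomous relations. Otherwise it is NP-hard.
\end{theorem}

\begin{proof}
Let $\M=\{R-R^T:R\in\C\}$. If neither condition holds, then $\M$ omits a $\pm1$ matrix and, by Lemma~\ref{lem:additive}, is not additive. Hardness follows from Theorem~\ref{thm:square} and Proposition~\ref{prop:weights}(2).

For the algorithms, note that a ranking with $u$ before $v$ has distance $1-(R_{uv}-R_{vu})$ from $R$ on this pair. If $\C$ contains all tournaments, a majority tournament is therefore optimal. Now let all members be dichotomous. If they are all symmetric, they all have the same total distance. Otherwise, deleting and cloning elements shows that every $x\in\{0,1\}^V$ occurs. The total distance is affine in $x$, so we optimize each coordinate separately.
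\end{proof}

Theorem~\ref{thm:square}(ii) gives the following result, which needs no cloning.

\begin{corollary}\label{cor:tournaments}
Let $\C$ be a hereditary class of tournaments that has arbitrarily large members and omits some tournament. Then $\Median(\C)$ is NP-hard, even if all inputs are rankings.
\end{corollary}

Let $\sE$, $\sK$, and $\sG$ be the classes of edgeless graphs, complete graphs, and all graphs. We apply Theorem~\ref{thm:square}(i), Lemma~\ref{lem:additive}, and Proposition~\ref{prop:weights}(3) to $\pm1$ adjacency matrices. This gives the next result, which contains the NP-hardness theorem of~\cite{CHS}.

\begin{corollary}\label{cor:graphs}
Let $\C$ be an output type of graphs other than $\sE$, $\sK$, $\sE\cup\sK$, and $\sG$. Then $\Median(\C)$ is NP-hard, even if all inputs are binary clusterings.
\end{corollary}

For graphs $G$ and $H$, let $G\to H$ be their disjoint union together with all pairs directed from $G$ to $H$. The relations of this form are exactly the dichotomous ones. For $P,Q\in\{\sE,\sK,\sG\}$, let $[P,Q]$ consist of all $G\to H$ with $G\in P$ and $H\in Q$, where either graph may have no vertices. The ten \emph{basic classes} are $\sE$, $\sK$, $\sG$, and the seven classes $[P,Q]$ other than $[\sE,\sE]$ and $[\sK,\sK]$.

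\begin{theorem}\label{thm:binary}
Let $\C$ be an output type of binary relations that omits some tournament. With arbitrary inputs, $\Median(\C)$ is polynomial-time solvable if $\C$ is a union of basic classes. Otherwise it is NP-hard.
\end{theorem}

\begin{proof}
We first maximize $\langle W,R\rangle$ over each basic class. This is trivial for $\sE$, $\sK$, and $\sG$. For $[P,Q]$ we must choose a side for each element. Let $w=W_{uv}+W_{vu}$. The two ways of separating $u$ and $v$ earn $W_{uv}$ and $W_{vu}$. Placing both on the first side earns $h_P(w)$, and placing both on the second earns $h_Q(w)$, where
\[
h_{\sE}(w)=0,\qquad h_{\sK}(w)=w,\qquad h_{\sG}(w)=\max(0,w).
\]
For each of the seven classes, $h_P(w)+h_Q(w)\ge w$. So the objective is a quadratic function of $0/1$ variables with nonnegative quadratic coefficients. Such a function is maximized by one minimum cut computation~\cite{PR}.

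Now suppose that $\Median(\C)$ is not NP-hard. By Theorem~\ref{thm:rankings}, all members are dichotomous. By Proposition~\ref{prop:weights}(1), we can fix any entries of the output with large weights.

For a fixed graph $H$ with at least one vertex, consider the class $\{G:(G\to H)\in\C\}$. If it has a nonempty member, it is an output type. Its median problem reduces to ours by fixing all entries that involve $H$. By Corollary~\ref{cor:graphs}, it is a union of some of $\sE,\sK,\sG$. The same holds with the sides exchanged.

Take a member $G\to H$ with both sides nonempty. After cloning, each side has at least two vertices. Let $P$ and $Q$ be the smallest of $\sE,\sK,\sG$ that contain $G$ and $H$, respectively. Varying first $G$ and then $H$ shows that $[P,Q]\subseteq\C$.

Next, suppose that $\sG\not\subseteq\C$ but $\C$ contains a graph $H\notin\sE\cup\sK$. By the previous paragraph, every member that contains $H$ is a graph. Consider the graphs that occur in a member of $\C$ disjointly from a copy of $H$. They form an output type that contains $H$ and is not $\sG$. Its median problem reduces to ours by fixing the entries within the copy of $H$. This contradicts Corollary~\ref{cor:graphs}. So either $\sG\subseteq\C$ or all graphs in $\C$ belong to $\sE\cup\sK$. Since all members are dichotomous, cloning in a graph with at least two vertices gives a graph. Altogether, $\C$ is a union of classes among $\sE$, $\sK$, $\sG$, and the $[P,Q]$.

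Finally, suppose that $[\sE,\sE]\subseteq\C$ and that no larger class $[P,Q]$ lies in $\C$. Fix four additional elements to form $G\to H$, where $G$ and $H$ are edgeless graphs on two vertices. The relation on the other elements then ranges over exactly $[\sE,\sE]$. There, $R_{uv}+R_{vu}$ indicates whether $u$ and $v$ are on different sides, so \textsc{Max Cut} reduces to our problem. For $[\sK,\sK]$, use complete graphs and $2-R_{uv}-R_{vu}$. Hence $\C$ is a union of basic classes.
\end{proof}

We turn to relations of higher arity. A structure is \emph{element-wise} if each of its relations has a position $i$ such that membership of a tuple of distinct elements depends only on its $i$th element.

\begin{theorem}\label{thm:arity}
Let $\C$ be an output type with $2^{o(n^2)}$ members on $\{1,\dots,n\}$. With arbitrary inputs, $\Median(\C)$ is polynomial-time solvable if all members of $\C$ are element-wise. Otherwise it is NP-hard.
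\end{theorem}

\begin{proof}
Fix a relation symbol of arity $r$ and two of its positions. In a member of $\C$, fill the other positions with distinct elements. Let the two positions range over disjoint sets of further elements. The resulting $0/1$ matrices form a class that is closed under taking patterns, by cloning. It is thin because each $n\times n$ matrix comes from a member with $2n+r-2$ elements. If one of these classes is nonadditive, then Theorem~\ref{thm:thin} and Proposition~\ref{prop:weights}(1) give NP-hardness.

Otherwise, take a member on $V$ and a relation of arity $r$. Replace each $v\in V$ by clones $v^1,\dots,v^r$. Let $f(v_1,\dots,v_r)$ indicate whether $(v_1^1,\dots,v_r^r)$ is in the relation. All mixed second differences of $f$ on $V^r$ vanish, so $f$ is a sum of functions of one variable. Two nonconstant summands would produce at least three values. Hence the member is element-wise.

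For the algorithm, call a choice of one bit for each relation symbol a \emph{color}. A \emph{palette} is a set of colors together with one position for each symbol. Every coloring of a set from a palette defines a structure: a tuple is present if the element in the chosen position has the corresponding bit set. A palette is \emph{allowed} if all structures defined by it belong to $\C$.

Let $A\in\C$ have at least as many elements as the largest arity. Replace each element by $n$ clones. The result is element-wise, so it is defined by a coloring, in which clones of the same element have the same color. One choice of positions and colors for $A$ recurs for infinitely many $n$. By heredity, its palette is allowed. Thus $A$ is defined by an allowed palette.

There are only finitely many palettes. For each allowed one, the total distance is a sum of terms that each depend on the color of one element. We choose the best color for each element and return the best result. Instances on fewer elements than the largest arity are solved from a finite table.
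\end{proof}

For example, Theorem~\ref{thm:arity} applies to every output type of trees given by triples or quartets, of cyclic orders, or of betweenness relations of rankings. Each of these has $2^{O(n\log n)}$ members on $n$ elements.

\section{Conclusion}

For rankings as inputs, the complexity of the median procedure is now determined for every hereditary clone-closed class of binary relations. For arbitrary binary inputs, we have not classified the types that contain all tournaments, and they include further tractable cases. One example divides the elements into two sides. It requires at most one direction on each pair within the first side, at least one within the second, and exactly one between the sides. This type is again solved by a minimum cut. Do minimum cuts account for all remaining tractable types?

Our reductions use many inputs. Does every hard case of Theorem~\ref{thm:rankings} remain hard for a constant number of rankings, and can this constant be independent of the type?

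Finally, Theorem~\ref{thm:arity} assumes that the type has few members. Is there a dichotomy for all output types of higher arity?

\end{document}
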